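# The Exact Range of Distortions on Foregone Payoffs for Which Limits of Reinforcement Learning Are Structural Quantal Response Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

For games with positive payoffs, Funai (2019) identifies the limit of Erev–Roth learning with undistorted foregone payoffs as a regular quantal response equilibrium. This paper determines how far that description can be strengthened. Whenever the process converges, the limit is a regular equilibrium for every distortion factor $\delta>0$. We ask whether it is also *structural*: whether one distribution of payoff shocks accounts for the limits in all games with given action sets. This holds if and only if each player, with $m$ actions and factor $\delta$, satisfies $1-\delta\le\theta_{m-2}$ and $1-1/\delta\le m\theta_{m-1}$. Here $1-2\theta_r$ is the largest critical point of the Legendre polynomial of degree $r$, and $\theta_0=\theta_1=\infty$. The condition is vacuous for $m\le3$, reads $\delta\ge1/2$ for $m=4$, and is asymptotically $1-3.67/m^2\le\delta\le1+3.67/m$. Inside this range, exchangeable multiplicative shocks suffice. Outside it, we construct finitely many games in which learning converges almost surely and whose limits no monotone random utility model explains.

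**Keywords:** Reinforcement learning; foregone payoff information; structural quantal response equilibrium; random utility; Legendre polynomials

## 1 Introduction

In this paper, we ask whether reinforcement learners who observe foregone payoffs end up behaving like payoff maximisers who are subject to random shocks. We use the version of the model of Erev and Roth (1998) studied by Funai (2019). Actions are drawn in proportion to accumulated payoffs, and the payoff of an unchosen action is multiplied by a factor $\delta$ before it is added. Funai gives a contraction condition for convergence and shows that, for $\delta=1$, the limit is a regular quantal response equilibrium.

Regularity, introduced by Goeree et al. (2005), consists of qualitative restrictions on the response to payoffs. The original, structural, concept of McKelvey and Palfrey (1995) requires each player to maximise randomly perturbed payoffs. This requirement has no force in a single game (Haile et al., 2008), so we hold the shocks fixed while the payoffs vary. When $\delta=1$, the long-run response is the rule of Luce (1959), which is generated by multiplicative shocks. When $\delta=0$, the natural benchmark is exact maximisation. One might therefore expect intermediate values, such as those estimated by Camerer and Ho (1999), to correspond to shocks of intermediate size.

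We show that this is true only within a range, which we find exactly for every number $m$ of actions. Both discounting ($\delta<1$) and exaggeration ($\delta>1$) eventually destroy the representation, but for different reasons. Discounting does so at a distortion of order $m^{-2}$, in games with one outstanding action. Exaggeration does so at a distortion of order $m^{-1}$, in games whose actions are almost equally good. The negative result allows each utility to be any nondecreasing random function of the action's payoff. For discounting, it holds even among games that satisfy Funai's contraction condition.

Our test for random utility is the classical sign condition of Block and Marschak (1960) and of the Williams–Daly–Zachary theorem (McFadden, 1981). The difficulty is to verify it at every payoff vector and for every $m$. We write the relevant derivative as a coefficient of a rational function whose zeros and poles interlace. We then show that it first turns negative at a vertex of the simplex if $\delta<1$, and at the centre if $\delta>1$.

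The long-run response is an additive perturbed utility rule (Fudenberg et al., 2015) in logarithmic payoffs, and such rules need not be random utility models (see also Feng et al., 2015). The closest earlier result is Proposition 2.2 of Hofbauer and Sandholm (2002), which excludes additive shocks for the logarithmic barrier with four or more actions. That rule is a rescaled limit of ours as $\delta\to0$. Kim and Tewari (2019) obtain the same impossibility for the Tsallis regulariser. A recent preprint [17] shows that the 1.5-entmax rule has a representation with four actions but not with five. Here we obtain a necessary and sufficient condition for all $m$ and $\delta$, including a positive result in every dimension.

## 2 Model

We fix a finite set of players $\mathcal N$ and finite action sets $S_i$ with $|S_i|\ge2$. A *game* is a payoff function $\pi$ on $S=\times_iS_i$ with $\pi_i(s)>0$ for all $i$ and $s$.

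Player $i$ starts with positive weights $w_{0,i,s_i}$. In period $n$, players draw their actions independently given the history, with probabilities $p_{n,i,s_i}=w_{n,i,s_i}/\sum_{t_i}w_{n,i,t_i}$. If $s$ is played, the weight of $s_i$ increases by $\pi_i(s)$, and that of each $t_i\ne s_i$ increases by $\delta_i\pi_i(t_i,s_{-i})$. Funai takes $\delta_i\le1$, whereas we allow any $\delta_i>0$. Following him, for a mixed profile $x$, let

$$F_{i,s_i}(x)=\big(x_{i,s_i}+\delta_i(1-x_{i,s_i})\big)\pi_i(s_i,x_{-i}),\qquad G_{i,s_i}=\frac{F_{i,s_i}}{\sum_{t_i}F_{i,t_i}}.$$

Next, we describe the long-run response of one player. We drop the index $i$ and label the actions $1,\dots,m$. Let

$$c=\frac1\delta-1,\qquad h(a)=\frac a{1+ca},\qquad \phi(a)=\frac a{1-ca}.$$

Then $h$ increases from $0$ to $\delta$ on $[0,1]$ and has inverse $\phi$. For $y\in(0,\infty)^m$, a unique $z\in(0,\delta/\max_ty_t)$ solves $\sum_t\phi(zy_t)=1$, and we put $Q_s(y)=\phi(zy_s)$. Thus $Q(y)$ is the only probability vector $x$ for which $h(x_s)$ is proportional to $y_s$. It follows that $x=G(x)$ if and only if each player uses his response $Q$ to the payoffs $(\pi_i(s_i,x_{-i}))_{s_i}$.

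The map $Q$ is smooth, treats actions symmetrically, is homogeneous of degree zero, and is onto the interior of the simplex. It extends continuously to nonzero $y\ge0$, with actions of payoff zero dropping out. Also,

$$h(Q_s(y))\le\delta y_s/y_t\quad\text{for all }s,t.\tag{1}$$

**Definition 1.** A *perturbation* for a player is a random vector $U=(U_1,\dots,U_m)$ of nondecreasing functions on $(0,\infty)$ such that, for each $y$, the maximiser of $U_s(y_s)$ is almost surely unique. Let $P^U(y)$ be the distribution of this maximiser. Given a perturbation $U^i$ for each player, $x$ is a *structural quantal response equilibrium* if $x_i=P^{U^i}((\pi_i(s_i,x_{-i}))_{s_i})$ for all $i$.

Additive shocks are a special case. So are *multiplicative* shocks, $U_s(a)=Z_sa$ with $Z_s>0$, which are additive shocks to logarithmic payoffs.

Lastly, let $L_r$ be the Legendre polynomial of degree $r$, and let

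$$\Lambda_r(\theta)=\tfrac2{r+1}L_r'(1-2\theta).$$

For $r\ge2$, let $\theta_r\in(0,1)$ be the smallest zero of $\Lambda_r$, and set $\theta_0=\theta_1=\infty$. We write $[\epsilon^k]f$ for the coefficient of $\epsilon^k$ in a power series $f$.

## 3 Representation Results

### 3.1 Main results

We first note that regularity places no restriction on the distortion.

**Proposition 1.** *For any distortion factors, every fixed point of $G$ is a regular quantal response equilibrium. On the event that $p_n$ converges, its limit is almost surely a fixed point of $G$.*

*Proof.* A regular response function is interior, differentiable, has a positive derivative in each action's own payoff, and ranks actions by their payoffs. The first two properties hold for $Q$, and the last holds because $h$ is increasing. With $x=Q(y)$ and $b_t=x_t(1+cx_t)>0$, implicit differentiation gives

$$y_s\,\partial Q_s/\partial y_s=b_s\Big(1-b_s\Big/\sum_tb_t\Big)>0.$$

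To extend the domain to $\mathbb R^m$, we proceed as in Proposition 3 of Funai (2019). We compose each coordinate with a positive $C^1$ function that has a positive derivative and is the identity on the range of the payoffs.

For the second claim, the increments $w_{n+1}-w_n-F(p_n)$ are bounded martingale differences. By the strong law, $w_n/n\to F(p)$ almost surely on the event that $p_n$ has a limit $p$. Hence $p=G(p)$. □

**Theorem 1.** *Fix $\mathcal N$, $S$, the initial weights and $(\delta_i)_i$. The following statements are equivalent.*

*(i) For each player, with $m=|S_i|$ and $\delta=\delta_i$,*
$$1-\delta\le\theta_{m-2}\qquad\text{and}\qquad1-1/\delta\le m\theta_{m-1}.\tag{2}$$

*(ii) Each player has exchangeable multiplicative shocks such that, in every game, the structural quantal response equilibria are exactly the fixed points of $G$.*

*(iii) Each player has a perturbation such that, in every game in which $p_n$ converges almost surely to a deterministic profile, that profile is a structural quantal response equilibrium.*

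*Proof.* Proposition 3 below shows that (i) implies (ii). Proposition 1 shows that (ii) implies (iii). Proposition 2 below shows that (iii) implies (i). □

Figure 1: the range (2), rounded

| $m$ | $\le3$ | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| lower end | 0 | 1/2 | 0.724 | 0.827 | 0.883 | 0.915 | 0.950 |
| upper end | ∞ | ∞ | 7.32 | 3.39 | 2.46 | 2.05 | 1.67 |

**Remark.** Let $j\approx3.8317$ be the first positive zero of the Bessel function $J_1$. Then $r^2\theta_r\to j^2/4\approx3.67$ (Szegő, 1975, Theorem 8.1.2). The ends of the range are therefore

$$1-\frac{j^2+o(1)}{4m^2}\qquad\text{and}\qquad1+\frac{j^2+o(1)}{4m}.$$

### 3.2 Cross effects of payoffs

Both directions of Theorem 1 rest on one formula. For an interior probability vector $x$ and $2\le d\le m$, let

$$b_t=x_t(1+cx_t),\qquad\omega_t=\frac{b_t}{\sum_sb_s},$$

$$K_d(x)=[\epsilon^{d-2}]\ (1+\epsilon)^{d-1}\prod_{t=1}^d(1-cx_t\epsilon)^{-2}\Big(\sum_{t=1}^m\frac{\omega_t}{1-cx_t\epsilon}\Big)^{1-d}.$$

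**Lemma 1.** *If $x=Q(y)$, then*

$$D_d(y):=(-1)^{d-1}y_2\cdots y_d\,\frac{\partial^{d-1}Q_1}{\partial y_2\cdots\partial y_d}=\frac{(d-2)!\,b_1\cdots b_d}{(\sum_tb_t)^{d-1}}\,K_d(x).$$

*Proof.* See Appendix A. □

### 3.3 Distortions outside the range

We use games in which a player's payoff depends only on his own action. The learning process is then a generalised Pólya urn, whose convergence is classical (Athreya and Karlin, 1968).

**Lemma 2.** *If $\pi_i(s)=y_{s_i}$ for all $s$, then $p_{n,i}\to Q(y)$ almost surely.*

*Proof.* See Appendix C. □

**Proposition 2.** *Suppose that a player with $m$ actions violates (2). Then there are at most $2^{m-1}$ games, in each of which $p_n$ converges almost surely to a deterministic profile, such that no choice of perturbations makes all these profiles structural quantal response equilibria.*

*Proof.* We first find $d$ and $x$ with $K_d(x)<0$, using the facts in Appendix B.

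Suppose that $1-\delta>\theta_{m-2}$. For $d\le m-1$, as $x$ tends to the $m$-th vertex,

$$K_d(x)\to[\epsilon^{d-2}](1+\epsilon)^{d-1}(1-c\epsilon)^{d-1}=\delta^{2-d}\Lambda_{d-1}(1-\delta).$$

By (B2), this is negative for some $d\le m-1$.

Suppose instead that $\zeta:=(1-1/\delta)/m>\theta_{m-1}$. At the uniform vector,

$$K_d=[\epsilon^{d-2}](1+\epsilon)^{d-1}(1+\zeta\epsilon)^{-d-1}=\Lambda_{d-1}(\zeta).$$

By (B2), this is negative for some $d\le m$.

In either case, Lemma 1 gives a vector $y$ and numbers $y_t'>y_t$, $2\le t\le d$, such that $D_d<0$ on the box that they span. For $T\subset\{2,\dots,d\}$, let $y^T$ be $y$ with $y_t$ replaced by $y_t'$ for $t\in T$. Integration over the box gives

$$\sum_T(-1)^{|T|}Q_1(y^T)<0.\tag{3}$$

For each $T$, consider the game in which this player receives $y^T_s$ from action $s$ and all other players always receive $1$. By Lemma 2, the process converges almost surely, and this player's limit is $Q(y^T)$. If all the limits were structural equilibria, some perturbation would satisfy $P^U(y^T)=Q(y^T)$ for all $T$. Let $I_t(a)$ be the indicator of $U_1(y_1)>U_t(a)$, which is nonincreasing in $a$. The sum in (3) would equal

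$$\mathbb E\Big[\prod_{t=2}^d\big(I_t(y_t)-I_t(y_t')\big)\prod_{t>d}I_t(y_t)\Big]\ge0,$$

a contradiction. □

**Remark.** If the player has $\delta<1$, these games can be chosen to satisfy Funai's contraction condition. Indeed, $|\partial\log F_t/\partial x_t|\le c$. Hence the player's part of $G$ has a Lipschitz constant in the maximum norm of at most

$$2c\sup_{x,s}G_s(1-G_s)\le2c(1+c)\sum_{t<m}y_t/y_m,$$

which tends to zero at the vertex. The part belonging to any other player $l$ has constant $|c_l|/(|S_l|+c_l)<1$, where $c_l=1/\delta_l-1$.

### 3.4 Distortions inside the range

The main step is the following inequality.

**Lemma 3.** *If (2) holds, then $K_m(x)\ge0$ for every interior $x$.*

*Proof.* See Appendix D. □

**Proposition 3.** *If (2) holds, there are exchangeable multiplicative shocks with $P^U=Q$.*

*Proof.* We use the construction behind the Williams–Daly–Zachary theorem. For $a\in\mathbb R^m$, write $e^a=(e^{a_t})_t$ and let $\rho(a)=D_m(e^a)$. By Lemmas 1 and 3, $\rho$ is nonnegative and symmetric. Hence, for every $s$,

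$$\rho(a)=(-1)^{m-1}\Big(\prod_{t\ne s}\frac{\partial}{\partial a_t}\Big)Q_s(e^a).$$

Moreover, $\rho$ is a function on $\mathbb R^m/\mathbb R(1,\dots,1)$. Give this space Lebesgue measure in the coordinates $(a_t-a_s)_{t\ne s}$. The measure does not depend on $s$, since the changes of coordinates have determinant $\pm1$.

Fix $a$ and let

$$\mathcal C_s=\{a':a'_t-a'_s>a_t-a_s\text{ for all }t\ne s\}.$$

The integral of $\rho$ over $\mathcal C_s$ is $Q_s(e^a)$, because all other boundary terms vanish by (1). The $m$ sets $\mathcal C_s$ partition the space up to a null set, so $\rho$ is a probability density.

Draw $a'$ from $\rho$, normalised by $\sum_ta'_t=0$, and put $Z_t=e^{-a'_t}$. These shocks are exchangeable. Action $s$ is the unique maximiser of $Z_te^{a_t}$ exactly when $a'\in\mathcal C_s$. □

For discounting, the same threshold applies when we vary the available actions rather than the payoffs. For nonempty $A\subset\{1,\dots,m\}$, let $Q(y_A)$ be the limit of a single learner who has only the actions in $A$.

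**Corollary 1.** *Let $\delta\le1$. The following holds if and only if $1-\delta\le\theta_{m-2}$: for every $y$, there is a random strict ranking of the $m$ actions whose best element in each $A$ has distribution $Q(y_A)$.*

*Proof.* For sufficiency, rank the actions by $Z_ty_t$. Letting the payoffs outside $A$ tend to zero in Proposition 3 gives the claim.

For necessity, the proof of Proposition 2 gives $d<m$ such that $D_d<0$ whenever all ratios $y_t/y_m$, $t<m$, are small. Fix such a $y$ and let $A=\{1,d+1,\dots,m\}$. Integration over $\prod_{t=2}^d(0,y_t)$ gives $\sum_T(-1)^{|T|}Q_1(y_{A\cup T})<0$. Under a random ranking, this sum would be the probability that action $1$ is best in $A$ and is ranked below each of $2,\dots,d$. □

**Remark.** Let $\delta=0.1$, let one action pay $2$, and let $k$ further actions pay $1$. Each inferior action has a limiting probability equal to the smaller root of $9kx^2-(11+k)x+1=0$. For $k=1,2,3$, the values are $0.08932$, $0.08753$ and $0.08554$. Thus a given inferior action loses more to its second inferior rival than to its first, which no random ranking permits.

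## 4 Conclusion

In this paper, we find the exact limit of the equilibrium interpretation of reinforcement learning with foregone payoffs. Limits of the process are regular quantal response equilibria under every distortion. They are structural equilibria, with shocks common to all games, precisely in the range (2).

We do not give new convergence conditions for general games, and our shocks may be correlated across a player's actions. The theorem also concerns exact representation: as the last example shows, violations outside the range can be numerically small.

## Appendix A The proof of Lemma 1.

Let $\Psi(z')=\sum_t\phi(z'y_t)$ and $g_t(z')=z'y_t\phi'(z'y_t)$. The function $\Psi-1$ has a simple zero at $z$, and implicit differentiation gives

$$-y_2\frac{\partial Q_1}{\partial y_2}=\frac{g_1(z)g_2(z)}{z\Psi'(z)}=\frac1{2\pi\mathrm i}\oint\frac{g_1g_2}{\Psi-1}\frac{dz'}{z'}.$$

The contour is a small circle around $z$, which can be kept fixed while $y$ varies slightly. For $t\ge3$, the variable $y_t$ enters only through $\Psi$, and $y_t\,\partial\Psi/\partial y_t=g_t$. Differentiation under the integral therefore gives

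$$D_d=\frac{(d-2)!}{2\pi\mathrm i}\oint\frac{g_1\cdots g_d}{(\Psi-1)^{d-1}}\frac{dz'}{z'}.$$

Put $z'=z(1+\epsilon)$. Since $zy_t=x_t/(1+cx_t)$, we have

$$\Psi-1=\epsilon\sum_t\frac{b_t}{1-cx_t\epsilon},\qquad g_t=\frac{(1+\epsilon)b_t}{(1-cx_t\epsilon)^2},\qquad\frac{dz'}{z'}=\frac{d\epsilon}{1+\epsilon}.$$

Taking the residue at $\epsilon=0$ proves the lemma. □

## Appendix B The polynomials $\Lambda_r$

The polynomial $\Lambda_r(\theta)$ is the Jacobi polynomial $P^{(1,1)}_{r-1}(1-2\theta)$. We use the following standard facts (Szegő, 1975, Sections 3.3, 4.21 and 4.3). Its $r-1$ zeros are simple, lie in $(0,1)$ and strictly interlace those of $\Lambda_{r+1}$. Also,

$$\Lambda_r(\theta)=\sum_{k=0}^{r-1}\binom r{k+1}\binom rk(-\theta)^k(1-\theta)^{r-1-k}=\sum_{k=0}^{r-1}\binom r{k+1}\binom{r+1+k}k(-\theta)^k.\tag{B1}$$

**(B2)** *If $\theta>\theta_r$, then $\Lambda_{r'}(\theta)<0$ for some $2\le r'\le r$.*

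Take the least $r'$ with $\theta>\theta_{r'}$. Since $\theta\le\theta_{r'-1}$, interlacing shows that $\theta$ lies beyond the first zero of $\Lambda_{r'}$ and before any other.

**(B3)** *For $r\ge2$, $\theta_r\le4/(r(r+1))$.*

Let $N=r^2+r-2$. By (B1), the first three elementary symmetric functions of the reciprocal zeros are $N/2$, $N(N-4)/12$ and $N(N-4)(N-10)/144$. The sums of their squares and cubes are therefore $N(N+8)/12$ and $N(N^2+10N+40)/48$. The first sum divided by the second is at least $\theta_r$ and at most $4/(N+2)$.

Next, the substitution $\epsilon=\tau/(1-\tau)$ in a residue gives, for any power series $f$,

$$[\epsilon^{m-2}](1+\epsilon)^{m-1}f(\epsilon)=[\tau^{m-2}](1-\tau)^{-2}f\Big(\frac\tau{1-\tau}\Big).\tag{B4}$$

**Lemma 4.** *For $m\ge3$, the following series have nonnegative coefficients up to degree $m-2$:*

*(a) $(1+\epsilon)^{m-1}(1-\xi\epsilon)^{m-3}$, if $\xi\ge0$ and $\xi/(1+\xi)\le\theta_{m-2}$;*

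*(b) $(1-\tau)^{m-1}(1-(1-\zeta)\tau)^{-m-1}$, if $0\le\zeta\le\theta_{m-1}$.*

*Proof.* Denote the coefficients by $C_k$. At parameter zero, $C_0,\dots,C_{m-2}$ are positive. By (B1) and (B4), $C_{m-2}$ equals

$$\tfrac{m-1}{m-2}(1+\xi)^{m-3}\Lambda_{m-2}\big(\tfrac\xi{1+\xi}\big)\ \text{ in (a)},\qquad\Lambda_{m-1}(\zeta)\ \text{ in (b)}.$$

It is thus positive in the interior of the stated range.

Suppose that one of $C_1,\dots,C_{m-3}$ vanishes in that interior. Take the smallest such parameter and then the smallest such index $k$. By continuity $C_{k+1}\ge0$, and by minimality $C_{k-1}>0$. Logarithmic differentiation of $(1-a\epsilon)^\alpha(1-b\epsilon)^\beta$ shows that its coefficients satisfy

$$(k+1)C_{k+1}=\big((a+b)k-\alpha a-\beta b\big)C_k+ab(\alpha+\beta+1-k)C_{k-1}.$$

The multiplier of $C_{k-1}$ is $-\xi(2m-3-k)$ in (a) and $-(1-\zeta)(k+1)$ in (b). Both are negative, so $C_{k+1}<0$, a contradiction. The endpoint of the range follows by continuity. □

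## Appendix C The proof of Lemma 2.

We have $w_{n+1}=w_n+Me_{s_n}$, where $s_n$ is the chosen action, $M_{ss}=y_s$, and $M_{st}=\delta y_s$ for $t\ne s$. The matrix $M$ is positive and is the product of a positive diagonal matrix and a symmetric matrix. It therefore has a basis of real left eigenvectors $v_1,\dots,v_m$, with $v_1>0$ and eigenvalues $\lambda_1>\lambda_k$ for $k>1$.

Fix $k>1$ and let $R_n=(v_k\cdot w_n)/(v_1\cdot w_n)$, which is bounded. The total weight $W_n$ lies between two positive multiples of $n+1$, and

$$R_{n+1}-R_n=\frac{\lambda_kv_{k,s_n}-R_n\lambda_1v_{1,s_n}}{v_1\cdot w_n}+O(n^{-2}).$$

Conditioning on the history $\mathcal F_n$, we obtain

$$\mathbb E[R_{n+1}^2\mid\mathcal F_n]\le R_n^2-2(\lambda_1-\lambda_k)R_n^2/W_n+O(n^{-2}).$$

By the theorem of Robbins and Siegmund (1971), almost surely $R_n^2$ converges and $\sum_nR_n^2/W_n<\infty$. Hence $R_n\to0$ for each $k>1$, and the choice probabilities converge to the normalised Perron vector $x$ of $M$. The equation $Mx=\lambda_1x$ says that $h(x_s)$ is proportional to $y_s$. □

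## Appendix D The proof of Lemma 3.

Since $K_2=1$, let $m\ge3$. Since $K_m$ is symmetric, let $x_1\ge\dots\ge x_m$.

We use the following elementary fact. If $a_1\ge\dots\ge a_m$, then

$$\sum_t\frac{\omega_t}{1-a_t\epsilon}=\frac{\prod_{l<m}(1-a'_l\epsilon)}{\prod_t(1-a_t\epsilon)}\quad\text{with }a_l\ge a'_l\ge a_{l+1}.\tag{4}$$

Conversely, any quotient of this interlacing form is such a sum, with nonnegative weights that add up to one. Both claims follow from the signs of the residues of $\sum_t\omega_t/(\lambda-a_t)$ and of the corresponding quotient, after common factors are cancelled.

### D.1 Discounting

Let $\delta\le1$, so that $c\ge0$, and apply (4) with $a_t=cx_t$. Then $K_m$ is the coefficient of $\epsilon^{m-2}$ in

$$(1+\epsilon)^{m-1}(1-a_1\epsilon)^{m-3}\cdot\prod_{l<m}\Big(\frac{1-a_{l+1}\epsilon}{1-a'_l\epsilon}\Big)^{m-3}(1-a'_l\epsilon)^{-2}.$$

Each factor in the product over $l$ has nonnegative coefficients, because $a'_l\ge a_{l+1}\ge0$. Moreover,

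$$\frac{a_1}{1+a_1}\le\frac c{1+c}=1-\delta\le\theta_{m-2}.$$

Lemma 4(a) now gives $K_m\ge0$.

### D.2 Exaggeration

Let $\delta>1$. Put $\kappa=-c\in(0,1)$, so that (2) reads $\kappa\le m\theta_{m-1}$. Define

$$\zeta_t=\kappa x_t,\qquad v=\zeta_1,\qquad u=\zeta_m,\qquad B=\sum_t\zeta_t(1-\zeta_t),\qquad\mu=\sum_t\omega_t\zeta_t.$$

Note that $\omega_t=\zeta_t(1-\zeta_t)/B$. Since $\zeta_s+\zeta_t<1$ for $s\ne t$, the weights $\omega_t$ are ordered like the $\zeta_t$. Hence $\mu\ge\kappa/m$.

**Step 1: three and four actions.** For $m=3$, we have $K_3=2-2\kappa+2\mu>0$. For $m=4$,

$$K_4=3-6\kappa+2\kappa^2+\sum_t\zeta_t^2+(9-6\kappa)\mu+6\mu^2-3\sum_t\omega_t\zeta_t^2.$$

We use $\sum_t\omega_t\zeta_t^2\le v\mu$, then $\mu\ge\kappa/4$, and $\sum_t\zeta_t^2\ge v^2+(\kappa-v)^2/3$. This gives

$$K_4\ge3-\tfrac{15}4\kappa+\tfrac{29}{24}\kappa^2-\tfrac{17}{12}\kappa v+\tfrac43v^2\ge3-\tfrac{15}4\kappa+\tfrac34\kappa^2=\tfrac34(1-\kappa)(4-\kappa)>0.$$

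From now on, let $m\ge5$.

**Step 2: reduction to the centre.** Let $X_t=(1-(1-\zeta_t)\tau)^{-1}$ and $Y=\sum_t\omega_tX_t$. By (B4),

$$K_m=[\tau^{m-2}]R_\zeta,\qquad R_\zeta=(1-\tau)^{m-1}Y^{1-m}\prod_tX_t^2.$$

Write $\log R_\zeta=\sum_{k\ge1}\ell_k(\zeta)\tau^k$, and let $\bar\zeta$ be the vector with all entries $\kappa/m$. It suffices to prove that

$$\ell_k(\zeta)\ge\ell_k(\bar\zeta)\qquad\text{for }1\le k\le m-2.\tag{5}$$

Indeed, $R_\zeta/R_{\bar\zeta}$ then has nonnegative coefficients up to degree $m-2$, and so does $R_{\bar\zeta}$ by Lemma 4(b).

For $k=1$, (5) follows from $\ell_1=2-2\kappa+(m-1)\mu$. For $2\le k\le m-2$, we will show that

$$(\partial_{\zeta_1}-\partial_{\zeta_m})\ell_k\ge0\tag{6}$$

at every ordered positive vector with sum $\kappa$. To deduce (5), lower all largest coordinates together and raise all smallest coordinates together, keeping the sum fixed. This path reaches $\bar\zeta$ after finitely many segments, and by (6) and symmetry $\ell_k$ does not increase along it.

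**Step 3: the derivative.** We have

$$\partial_{\zeta_t}\big(\zeta_t(1-\zeta_t)X_t\big)=\frac{(1-\tau)X_t^2-1}\tau,\qquad X_m-X_1=(v-u)\tau X_1X_m.$$

Therefore, up to a term independent of $\tau$,

$$(\partial_{\zeta_1}-\partial_{\zeta_m})\log R_\zeta=(v-u)\Big[2\tau^2X_1X_m+\frac{m-1}B(1-\tau)(X_1+X_m)\frac{X_1X_m}Y\Big].\tag{7}$$

By (4), $X_1X_m/Y$ is a quotient in which $m-2$ factors interlace $m-1$ factors. Hence there is a random variable $\eta\in[u,v]$ with

$$\frac{X_1X_m}Y=\mathbb E\frac1{1-(1-\eta)\tau}.$$

Comparing the coefficients of $\tau$, and then setting $\tau=1$, we find

$$\bar\eta:=\mathbb E\eta=u+v-\mu,\qquad\mathbb E\frac{uv}\eta=\frac B{m-\kappa}\le\frac B{m-1}.$$

Let $H_k(a,b)=\sum_{l=0}^{k-1}(1-a)^l(1-b)^{k-1-l}$ and $\psi(a)=a(1-a)^k$. The coefficient of $\tau^k$ in

$$\frac{1-\tau}{(1-(1-\eta)\tau)(1-(1-a)\tau)}$$

is $(1-\eta)^k-aH_k(\eta,a)$, which is the divided difference $\psi[\eta,a]$. Thus $B/(m-1)$ times the coefficient of $\tau^k$ in the bracket in (7) is at least

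$$\mathbb E\Big[\frac u\eta\big(2vH_{k-1}(v,u)-\eta H_k(\eta,u)\big)\Big]+\mathbb E\big[(1-\eta)^k+\psi[\eta,v]\big].\tag{8}$$

We show that both expectations are nonnegative.

**Step 4: the first expectation.** For $a\in[0,1]$ and $q=1-a$, let $\sigma_k(a)=\sum_{l=0}^{k-1}q^l$. Then

$$\frac k{1+(k-1)a}\le\sigma_k(a)\le\frac{2k}{2+(k-1)a}.$$

After clearing denominators and using $a\sigma_k=1-q^k$, these bounds follow from $q^l\ge q^k$ and $q^l+q^{k-l}\le1+q^k$, respectively.

Put $a=(\eta-u)/(1-u)$ and $a^*=(v-u)/(1-u)$. The ratio $\eta/(2+(k-1)a)$ is nondecreasing in $\eta$, because $(k+1)u\le2$. Hence, for $k\ge2$,

$$\eta H_k(\eta,u)=\eta(1-u)^{k-1}\sigma_k(a)\le\frac{2kv(1-u)^{k-1}}{2+(k-1)a^*}\le\frac{2(k-1)v(1-u)^{k-2}}{1+(k-2)a^*}\le2vH_{k-1}(v,u).$$

**Step 5: the second expectation.** The minimum of $\psi'$ on $[0,1]$ is $-\gamma_k$, where $\gamma_k=\big(\frac{k-1}{k+1}\big)^{k-1}$. By the mean value theorem and Jensen's inequality, it remains to show that

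$$(1-\bar\eta)^k\ge\gamma_k\qquad\text{for }2\le k\le m-2.\tag{9}$$

Since $\mu\ge\omega_1v+(1-\omega_1)u$, we have $\bar\eta\le\omega_1u+(1-\omega_1)v$. Also, $B\le\kappa-v^2$ and $u\le(\kappa-v)/(m-1)$. Hence

$$\bar\eta\le\frac{v(\kappa-v)}{\kappa-v^2}\Big(1+\frac{1-v}{m-1}\Big).$$

If $\lambda\in(0,1)$ and $\kappa\le4\lambda(1-\lambda)$, the quadratic $(1-\lambda)v^2-\kappa v+\lambda\kappa$ is nonnegative. In that case,

$$\bar\eta\le\lambda\Big(1+\frac{1-v}{m-1}\Big).\tag{10}$$

*The case $m=5$.* Here $\kappa\le\frac52(1-\sqrt{3/7})<0.864$, so we may take $\lambda=0.316$. If $v>0.37$, then (10) gives $\bar\eta<0.37$. Otherwise $\bar\eta\le v\le0.37$. Since $0.63^2>1/3=\gamma_2$ and $0.63^3>1/4=\gamma_3$, (9) holds.

*The case $m\ge6$.* Take $\lambda=\frac{2(m-1)}{m(m+1)}$. For $m=6$,

$$\kappa\le3\Big(1-\sqrt{(7+2\sqrt7)/21}\Big)<0.71<4\lambda(1-\lambda).$$

For $m\ge7$, (B3) gives $\kappa\le4/(m-1)\le4\lambda(1-\lambda)$. The last inequality is equivalent to $m^4-8m^3+9m^2-10m+4\ge0$, which holds at $m=7$ and for all $m\ge8$.

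Thus (10) gives $\bar\eta\le2/(m+1)\le2/(k+3)$, and so $1-\bar\eta\ge(k+1)/(k+3)$. For $k=2$, (9) follows from $9/25>1/3$. For $k\ge3$, the arithmetic–geometric mean inequality gives

$$\gamma_k^{1/k}\le\frac1k\Big(1+\frac{(k-1)^2}{k+1}\Big)\le\frac{k+1}{k+3}.$$

This proves (9). Hence (8) is nonnegative, which gives (6) and (5), and the lemma follows. □
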